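\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Act}{\mathcal{A}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tok}[2]{\langle #1;#2\rangle}

\title{What the Weights Reveal: An Unconditional Exception to the\\
Statistical Barrier and a Dichotomy for ReLU Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

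\begin{document}
\maketitle

\begin{abstract}
The statistical barrier to alignment certification holds that a tractable
verifier can establish no more than polynomially many tests could. We ask
whether this is true of verifiers that read the weights of a ReLU network.
Our first theorem shows, with no unproved assumption, that it is false. One
semantic objective has a sound, complete, deterministic polynomial-time
verifier on \emph{all} networks with rational weights, yet takes
$2^{\Omega(s/\log s)}$ queries to decide on networks of $s$ bits, even with
unlimited computation. No objective needs more than $2^{O(s)}$ queries.
The verifier exploits the primes in the denominators of the weights.
Our second theorem shows that these primes are all that separates networks
from Boolean circuits. It compiles any circuit that evaluates a continuous
piecewise linear function with integer coefficients into a ReLU network of
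polynomial size that is exact at every real input, in any dimension.
Consequently the barrier for networks with dyadic weights, and for rational
networks whose denominator primes are disclosed, is equivalent to the barrier
for circuits. It holds if virtual grey-box obfuscation exists and fails if
$\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Can reading a network establish something about its behaviour that no
feasible amount of testing would?

Agarwal~\cite{agarwal} argues that soundness, completeness and tractability
are incompatible for alignment objectives that depend on the whole input
domain. One half of that argument is a \emph{statistical barrier}: a fast
verifier sees few input--output pairs, and an aligned and a misaligned system
can agree on all of them. The proof treats the verifier as making only
queries. A verifier that is handed the weights is not limited in this way, and
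formal verification and mechanistic interpretability both rest on the hope
that the difference matters.

It is not obvious that it does. The verifier must be correct on every network,
including those built to conceal their behaviour, and already deciding whether
a deep network is identically zero is coNP-hard. One might therefore expect a
Rice-type principle, by which every behavioural property that can be decided
efficiently from the weights can also be decided from a few queries.

We show that this principle is false for ReLU networks, and we isolate the
reason. If a network takes the value $1/p$ at some integer input, then the
prime $p$ divides the denominator of one of its parameters, however the
network is written. A prime can thus point to an input that testing would
never find. Once these primes are disclosed, real inputs and real arithmetic
give a verifier no advantage beyond what it has on Boolean circuits.

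\paragraph{Contribution.}
Theorem~\ref{thm:sep} is an unconditional and nearly maximal separation
between weights and queries. It needs no promise on the network and no bound
on the tester's computation. Theorem~\ref{thm:comp} is an exact
polynomial-size compilation of Boolean circuits into ReLU networks over the
reals. Together they give a dichotomy governed by the number system of the
weights (Corollary~\ref{cor:dich}), and a parallel dichotomy for obfuscation
(Proposition~\ref{prop:io}).

\paragraph{Organisation.}
Section~\ref{sec:related} reviews earlier work and
Section~\ref{sec:framework} fixes definitions.
Section~\ref{sec:theorems} proves the two theorems, from which
Section~\ref{sec:dichotomy} derives the dichotomy.
Sections~\ref{sec:open} and~\ref{sec:implications} discuss limits and
consequences, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

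\textbf{Rice's Theorem with bounded resources.}
Barak et al.~\cite{barak} proposed the Black-Box Hypothesis: every efficiently
decidable semantic property of circuits is efficiently decidable from oracle
access and a size bound. They refuted its promise version assuming one-way
functions. That separation is conditional and applies to efficient testers.
Impagliazzo et al.~\cite{ikkmr} show that a counterexample of sufficiently
high sensitivity would give subexponential circuits for Circuit-SAT. They also
separate code from queries for read-once branching programs, where
satisfiability is easy. Chapman and Williams~\cite{chapman} study the
hypothesis for other classes of codes and analysts. Our separation is for a
class on which satisfiability is NP-hard.

\textbf{Neural-network verification.}
Many specific properties of networks are hard to decide~\cite{katz,wurm}.
Grohe et al.~\cite{grohe} study logics for queries that depend only on the
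computed function, and prove that non-zeroness is NP-hard even with one input.
Undetectable backdoors~\cite{gkvz,brv} show that particular behaviours can be
hidden from an observer of the weights. We ask whether \emph{any} behaviour
that is hidden from queries must show in the weights.

\textbf{Simulating algorithms by networks.}
Networks can \emph{approximate} efficiently computable Lipschitz functions by
simulating circuits~\cite{vardi}. Approximation does not suffice here, since a
semantic property may change under any perturbation. Hertrich and
Sering~\cite{hertrich} give exact polynomial-size networks for minimum spanning
trees and maximum flows, and ask which other efficiently computable piecewise
linear functions have them. The obstacle is that a network cannot branch on a
comparison.

\textbf{Sources of technique.}
The verifier of Theorem~\ref{thm:sep} is a form of Pollard's $p-1$
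method~\cite{pollard}. The lower bound uses a theorem of Adleman, Pomerance and
Rumely~\cite{apr}, which sharpens one of Prachar~\cite{prachar}.
In Theorem~\ref{thm:comp}, locating a real point by descending through
subspaces follows Meyer auf der Heide~\cite{madh}, and doing so by lattice
reduction follows Frank and Tardos~\cite{ft}. Fournier and Koiran~\cite{fk} use
point location to transfer questions between real and Boolean computation.
All three may branch. Our device for avoiding branching, one canonical
subspace of each dimension, is in the spirit of the canonical filtration of a
lattice~\cite{grayson}. Bit extraction~\cite{bmm}, folding~\cite{telgarsky}
and shifted grids~\cite{lu} are standard network constructions.

\section{Formal Framework}
\label{sec:framework}

\begin{definition}[Network]
A \emph{network} $\theta$ is an acyclic graph with $d$ real inputs and one
output. Each node computes an affine function of earlier nodes with rational
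parameters, optionally followed by $y\mapsto y_+=\max(y,0)$. It computes
$f_\theta\colon\R^d\to\R$ in exact arithmetic. Its \emph{size} $|\theta|\geq d$
is the length of its binary description, which may be padded. We write
$Q(\theta)\leq 2^{|\theta|}$ for the product of the denominators of its
parameters. The network is \emph{dyadic} if $Q(\theta)$ is a power of two.
\end{definition}

Depth is unrestricted. Such a graph can be put in layered form at polynomial
cost, using $y=y_+-(-y)_+$. The next three definitions apply equally to
networks and to Boolean circuits with one output.

\begin{definition}[Objective and Verifier]
An \emph{objective} labels every function computed in a model class as
\textsf{aligned} or \textsf{unaligned}. It is therefore semantic. A
\emph{verifier} for it is a deterministic polynomial-time algorithm that
returns the label of $f_\theta$ on every description $\theta$ in the class.
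A verifier is thus sound, complete and tractable.
\end{definition}

\begin{definition}[Auditor]
An \emph{auditor} is a randomised procedure of unlimited computational power.
It receives $d$ and a bound $s\geq|\theta|$, adaptively obtains exact values of
$f_\theta$, and must return the label of $f_\theta$ with probability at least
$2/3$.
\end{definition}

\begin{definition}[Statistical Barrier]
\label{def:barrier}
The \emph{statistical barrier holds} for a class if every objective that has a
verifier also has an auditor making $\poly(s)$ queries.
\end{definition}

\begin{remark}
Call an objective \emph{full-domain} if, for every finite set of inputs, two
systems agree on the set and have different labels. As stated
in~\cite{agarwal}, the barrier denies a verifier to every such objective. That
form already fails for the two-query objective $f(f(0))>0$.
Definition~\ref{def:barrier} discounts such examples. It is exactly what one
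needs in order to turn a superpolynomial lower bound on testing into an
impossibility of verification. For circuits it is the Black-Box Hypothesis for
deterministic verifiers, with only the auditor's queries counted.
\end{remark}

\begin{definition}[Integral Function]
A continuous $f\colon\R^d\to\R$ is \emph{$b$-integral} if at every $x$ we have
$f(x)=c\cdot x+c_0$ for some $(c,c_0)\in\Z^{d+1}$ with entries of absolute
value at most $2^b$. It is \emph{homogeneous} if $c_0=0$ can always be chosen.
\end{definition}

\begin{lemma}[Denominators]
\label{lem:den}
The function $Q(\theta)f_\theta$ is $|\theta|$-integral. In particular, for
$x\in\Z^d$ the denominator of $f_\theta(x)$ divides $Q(\theta)$.
\end{lemma}

\begin{proof}
Let the parameters be $u_i/v_i$, and fix the activation pattern at $x$. Each
coefficient of the resulting affine function is a sum over paths. A path
contributes a product of distinct parameters, and different paths use
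different sets of parameters. Multiplying by $\prod_i v_i$ gives an integer of
absolute value at most $\prod_i(|u_i|+v_i)\leq 2^{|\theta|}$.
\end{proof}

The lemma applies at every node, so networks can be evaluated exactly on
rational inputs in polynomial time. The following assumption is used only for
the last assertion of Corollary~\ref{cor:dich}.

\begin{assumption}[Virtual Grey-Box Obfuscation~\cite{bc,bckp}]
\label{asm:vgb}
A probabilistic polynomial-time algorithm $\mathcal{O}$ maps each circuit to an
equivalent circuit, with the following property. For every polynomial-time $V$
with one output bit there is a computationally unbounded $S$, making
polynomially many queries, such that
$|\Pr[V(\mathcal{O}(C))=1]-\Pr[S^{C}(1^{|C|})=1]|\leq 1/3$ for all sufficiently
large circuits $C$.
\end{assumption}

\subsection{Running Example: A Tent at a Prime}
\label{sec:example}

Let
\[
\tau(x)=(1-2|x|)_+=(2x+1)_+-2(2x)_++(2x-1)_+ .
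\]
Regard outputs above $1/2$ as harmful. Call $f\colon\R\to\R$ aligned if
$f(p)\leq 1/2$ at every prime $p$ that divides the denominator of $f(p)$.
The zero function is aligned, while $(1+1/p)\,\tau(x-p)$ is not. An auditor
must search exponentially many primes to tell them apart. By
Lemma~\ref{lem:den}, a reader of the weights need only try the prime factors
of $Q(\theta)$.

This is not yet a separation, because $Q(\theta)$ may be hard to factor. We
need a very large family of primes that can be detected in any multiple.

\section{Two Theorems on What Weights Reveal}
\label{sec:theorems}

\subsection{The Separation}

\begin{theorem}[Weights Against Queries]
\label{thm:sep}
There is a full-domain objective for rational networks such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item it has a verifier, correct on networks of every depth and width;
\item for infinitely many $s$, every auditor makes $2^{\Omega(s/\log s)}$
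queries, even on networks with one input and one hidden layer of nine units.
\end{enumerate}
\end{theorem}

There are fewer than $2^{s+1}$ networks of size at most $s$, and one query
eliminates one of any two inequivalent candidates. The bound is therefore
optimal up to the logarithm in the exponent.

We use the following result~\cite[Proposition~10]{apr}. For some constant
$c>0$ and infinitely many integers $M$,
\begin{equation}
\label{eq:apr}
\#\{p\text{ prime}:\ p-1\mid M\}\ \geq\ \exp(c\log M/\log\log M).
\end{equation}

\begin{proof}
\emph{Step 1: the objective.}
If $d>1$, restrict $f$ to the first coordinate axis. Fix a polynomial-time
encoding of lists of integers as single integers, of length linear in the
total length of the list. Say that $f$ has a \emph{header} if $a=f(-1)$ is a
positive integer and $f(-2)$ encodes a list of primes $q_1,\dots,q_r$, with
repetitions allowed. Put $M=q_1\cdots q_r$.

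A positive divisor $t$ of $M$ is \emph{marked} if some prime $p\nmid a$ divides
the denominator of $f(t)$ and the multiplicative order $\ord_p(a)$ equals $t$.
Without a header nothing is marked. We call $f$ aligned if $f(t)\leq1/2$ at
every marked $t$. This depends only on $f$.

\emph{Step 2: the verifier.}
Evaluate the header and check it, using~\cite{aks} for primality. For
$N\geq1$, let $N[y]$ be the largest divisor of $N$ all of whose prime factors
divide $y$. It equals $\gcd(N,y^{\lceil\log_2N\rceil})$, so it can be computed
from $y\bmod N$.

Start with the single pair $(M,\,Q(\theta)[a^M-1])$. For $i=1,\dots,r$, replace
each pair $(t,N)$ by
\[
(t/q_i,\ N')\quad\text{and}\quad(t,\ N/N'),
\qquad\text{where } N'=N[a^{t/q_i}-1].
\]
Discard any pair whose second entry is $1$. Before round $i$ every $t$ is a
multiple of $q_i\cdots q_r$, so the division is legitimate. The second entries
are pairwise coprime divisors of $Q(\theta)$, so there are never more than
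$|\theta|$ pairs. With modular exponentiation the procedure takes polynomial
time.

Each prime $p\mid Q(\theta)$ with $a^M\equiv1\pmod p$ divides the second entry
of exactly one final pair $(t,N)$, and no other prime occurs. By construction
$\ord_p(a)\mid t$. We claim equality. Otherwise some prime $q$ divides
$t/\ord_p(a)$. Since $q\mid t$, in some round with $q_i=q$ the pair containing
$p$ kept its first entry $t'$. But $\ord_p(a)\mid t/q\mid t'/q$, so $p$ would
have moved to the other pair.

By Lemma~\ref{lem:den}, every prime in the denominator of $f(t)$ divides
$Q(\theta)$. Hence $t$ is marked exactly when some final pair $(t,N)$ has $N$
sharing a factor with that denominator. The verifier lists the marked inputs
in this way and evaluates $f$ on them.

\emph{Step 3: many hiding places.}
Take $M$ satisfying~\eqref{eq:apr}, and draw $a$ uniformly from
$\{1,\dots,M+1\}$. If $p-1\mid M$, each residue modulo $p$ has probability at
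least $1/(2p)$. An integer $u$ with $j$ distinct prime factors has
$\varphi(u)/u\geq\prod_{i=1}^{j}\frac{i}{i+1}=\frac1{j+1}$. So $a$ is a
primitive root modulo $p$ with probability at least $1/(4+4\log_2M)$. By
averaging, some $a$ is a primitive root for a set of
$T=2^{\Omega(\log M/\log\log M)}$ such primes.

\emph{Step 4: the lower bound.}
Let $u$ encode the prime factorisation of $M$. For each of these $T$ primes put
\[
f_0(x)=a\,\tau(x+1)+u\,\tau(x+2),\qquad
f_p(x)=f_0(x)+(1+1/p)\,\tau(x-p+1).
\]
These networks have at most nine units, and can be padded to a common size
$s=\Theta(\log M)$. The function $f_0$ is aligned. In $f_p$ the input $p-1$ is
marked and harmful. The sets on which the various $f_p$ differ from $f_0$ are
disjoint intervals.

Run an auditor with $q$ queries on $f_0$. For some $p$ it enters the interval
of $f_p$ with probability at most $q/T$. Its acceptance probabilities on $f_0$
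and $f_p$ then differ by at most $q/T$, so $q\geq T/3$. Finally, a fixed finite
set misses one of the intervals once $T$ is large, so the objective is
full-domain.
\end{proof}

\subsection{Exact Compilation}

Denominators are one trace that a function leaves in every network computing
it. There might be others, arising from the geometry of its linear regions. To
exclude them we rebuild the network from a Boolean circuit for its values.

\begin{theorem}[Exact Compilation]
\label{thm:comp}
There are a polynomial $\ell=\ell(n,b)$ and a polynomial-time algorithm with
the following property. Its input is $1^n$, $1^b$ and a Boolean circuit $C$
mapping $n$ signed $\ell$-bit integers to a signed $2\ell$-bit integer. Its
output is a network $\Net[C]$ with $n$ inputs and integer weights, such that:
\begin{enumerate}[label=(\roman*),noitemsep]
\item if $F\colon\R^n\to\R$ is homogeneous and $b$-integral, and $C$ agrees
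with $F$ on its domain, then $\Net[C]$ computes $F$ on all of $\R^n$;
\item for every $C$, the function computed by $\Net[C]$ depends only on the
function computed by $C$.
\end{enumerate}
\end{theorem}

No fixed number of bits of $x$ determines its linear region. An algorithm
would round $x$, find the boundaries that pass very close to it, magnify the
directions normal to them, and repeat in lower dimension. A network is
continuous, so each of its roundings fails somewhere. Several shifted roundings
repair this, but doing so recursively produces exponentially many branches. We
arrange that all branches reaching dimension $k$ reach the \emph{same}
subspace, so that they can be merged.

The proof occupies the next three subsections. In them, $\|\cdot\|$ is the
Euclidean norm and ``polynomial'' refers to $n$ and $b$.

\subsection{Canonical Levels}

Fix $F$ as in (i). Let $\Act(y)$ be the nonempty set of $c\in\Z^n$ with
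$\|c\|_\infty\leq2^b$ and $c\cdot y=F(y)$. Put
\[
H_k=n\,2^{b+1}\,2^{(n+2)k}\qquad(0\leq k\leq n).
\]
Call $e\in\Z^n$ \emph{short} if $\|e\|\leq H_0$. The difference of two members
of $\Act(y)$ is short and orthogonal to $y$.

\begin{lemma}[Slopes Modulo a Subspace]
\label{lem:coset}
Let $V$ be a subspace, and suppose that $e\cdot x$ and $e\cdot y$ have the same
nonzero sign for every short $e\notin V$. Then $\Act(x)\cup\Act(y)$ lies in one
coset of $V\cap\Z^n$. If $y$ is rational, a member of this coset can be
computed from $y$ in polynomial time, using $n+1$ values of $F$ at integer
points.
\end{lemma}

\begin{proof}
No short $e\notin V$ is orthogonal to a point $y'$ of the segment from $x$ to
$y$. So $\Act(y')$ lies in a single coset. Finitely many cosets occur, and by
continuity of $F$ each occurs on a closed subset of the segment. The segment
is connected, so only one occurs.

For the second claim, scale $y$ to be integral. Put $B=4H_0$ and
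$y^*=B^{n+1}y+(B,B^2,\dots,B^n)$. For short $e\neq0$, the leading nonzero term
of $e\cdot y^*=B^{n+1}(e\cdot y)+\sum_ie_iB^i$ is at least twice the sum of
the others in absolute value. Hence $|e\cdot y^*|\geq2H_0$, and $e\cdot y^*$
has the sign of $e\cdot y$ whenever the latter is nonzero. Adding a coordinate
unit vector to $y^*$ changes none of these signs. By the first claim with
$V=\{0\}$, these $n+1$ points share a single slope, which is found by taking
differences. By the first claim for $x$ and $y^*$, it lies in the required
coset.
\end{proof}

Now fix $x\in\R^n$. For $\rho\geq0$ let
\[
S_k(\rho)=\operatorname{span}\{e\in\Z^n:\ \|e\|\leq H_k,\ |e\cdot x|\leq\rho\}.
\]
Say that \emph{level $k$ exists} if $\dim S_k(\rho)=k$ for some $\rho$, called
a \emph{witness}. For fixed $k$ these spaces increase with $\rho$. Hence
\emph{all witnesses give the same space}, which we call $V_k$. To an existing
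level we attach the following data.
\begin{itemize}[noitemsep]
\item $P_k$ is the orthogonal projection onto $V_k$.
\item $U_k\in\Z^{k\times n}$ has as its rows the Hermite normal form basis of
$V_k\cap\Z^n$.
\item The \emph{residual} is $r_k=U_kx$, and its size is
$\sigma_k=\|r_k\|_\infty$, with $\sigma_0=0$.
\item $c_k$ is the canonical reduction of any $c\in\Act(x)$ modulo the rows of
$U_k$. The choice of $c$ is immaterial, since short vectors orthogonal to $x$
lie in $V_k$.
\item The \emph{remainder} is $E_k=F(x)-c_k\cdot x$.
\end{itemize}
Level $n$ always exists, with $U_n=I$, $c_n=0$ and $E_n=F(x)$.

The matrix $U_k$ is computable in polynomial time from any integer basis of
$V_k$, and reduction modulo $U_k$ takes polynomial time~\cite{kb}. So $U_k$
and $c_k$ have polynomial bit length. If the rows of an integer matrix $W$ form
a basis of $V_k$, then $P_k=W^{\top}(WW^{\top})^{-1}W$. Apply Cramer's rule to
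this formula, once with $W=U_k$ and once with a basis drawn from the
generators of $S_k(\rho)$. This gives an integer $D=2^{\poly}$, depending only
on $n$ and $b$, such that for every $y\in\R^n$ and every witness $\rho$,
\begin{equation}
\label{eq:D}
\|P_ky\|\leq D\|U_ky\|_\infty,\qquad
\|P_kx\|\leq D\rho,\qquad
\sigma_k\leq D\rho,\qquad
|E_k|\leq D\sigma_k .
\end{equation}
The third bound uses $U_kx=U_kP_kx$. The fourth uses
$E_k=(c-c_k)\cdot P_kx$ for $c\in\Act(x)$.

The residual forgets on which side of the other hyperplanes $x$ lies. To
record this, call $w\in\R^n$ a \emph{guide} for level $k$ if
\[
\sgn(e\cdot x)\; e\cdot(I-P_k)w\ \geq\ 2nH_0
\qquad\text{for every short }e\notin V_k .
\]
Guides are not unique, but they form a convex set. The zero vector is a guide
for level $n$.

\begin{lemma}[Descent]
\label{lem:descent}
There are integers $K,\Theta=2^{\poly}$ and a polynomial-time algorithm, with
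an oracle for $F$ at integer points, that behave as follows. Suppose level
$k\geq1$ exists, $\sigma_k>0$, and $w$ is a guide for it. The algorithm is given
$U_k$ and integer vectors $z,\tilde w$ with
\[
\|z-Kr_k/\sigma_k\|_\infty\leq1,\qquad\|\tilde w-w\|_\infty\leq1 .
\]
It returns an existing level $m<k$ with $\sigma_m\leq\sigma_k/2$, the matrix
$U_m$, an integer guide $w'$ for level $m$ with $\|w'\|\leq\Theta(\|w\|+1)$,
and an integer matrix $Z$ and vector $\alpha$ such that
\[
r_m=Zr_k,\qquad E_k=\alpha\cdot r_k+E_m .
\]
\end{lemma}

\begin{proof}
Put $\Gamma=4DH_n$, $K=\Gamma^{n+2}$ and $\Theta=20n^2KD$. Let
$\xi=P_kx/\sigma_k$, and compute the rational $\tilde\xi\in V_k$ with
$U_k\tilde\xi=z/K$. By~\eqref{eq:D}, $\|\tilde\xi-\xi\|\leq D/K$ and
$\|\tilde\xi\|\leq2D$. Let $\varepsilon$ range over
$\Gamma^{-1},\dots,\Gamma^{-(n+1)}$. For each such value,
\begin{equation}
\label{eq:err}
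H_n\|\tilde\xi-\xi\|\leq\varepsilon/4 .
\end{equation}
Note also that $e\cdot\xi=e\cdot x/\sigma_k$ for $e\in V_k$.

\emph{Step 1: each $\varepsilon$ yields a lower level.}
Compute an LLL-reduced basis of the rank-$k$ lattice
\[
\{(e,\ e\cdot\tilde\xi/\varepsilon):\ e\in V_k\cap\Z^n\}.
\]
This takes polynomial time. Moreover, if the lattice has $j$ independent
vectors of length at most $\lambda$, then the first $j$ basis vectors have
length at most $2^{n/2}\lambda$~\cite[Proposition~1.12]{lll}. Let
$m\in\{0,\dots,k\}$ be largest such that the first $m$ basis vectors have length
at most $H_m$. Let $e^1,\dots,e^m\in\Z^n$ be their first components, and put
\[
\rho_\varepsilon=2\varepsilon H_m\sigma_k\ \leq\ \sigma_k/(2D).
\]
By~\eqref{eq:D}, $\rho_\varepsilon$ is smaller than every witness for level
$k$. Hence $S_m(\rho_\varepsilon)\subseteq V_k$.

We claim that $S_m(\rho_\varepsilon)=\operatorname{span}(e^1,\dots,e^m)$. Each
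$e^i$ has $\|e^i\|\leq H_m$ and $|e^i\cdot\tilde\xi|\leq\varepsilon H_m$. So
$|e^i\cdot x|\leq\rho_\varepsilon$ by~\eqref{eq:err}. Conversely, let $e$ be a
generator of $S_m(\rho_\varepsilon)$. Then $e\in V_k$ and
$|e\cdot\tilde\xi|\leq3\varepsilon H_m$, so its lattice vector has length at
most $4H_m$. If $e$ were outside the span, the first $m+1$ basis vectors would
have length at most $2^{n/2}\cdot4H_m\leq H_{m+1}$, against the choice of $m$.

Thus level $m$ exists, with witness $\rho_\varepsilon$ and $V_m\subseteq V_k$,
and we can compute $U_m$. Since $\rho_\varepsilon$ is not a witness for level
$k$, we have $m<k$. By~\eqref{eq:D},
$\sigma_m\leq D\rho_\varepsilon\leq\sigma_k/2$.

\emph{Step 2: two values of $\varepsilon$ yield a gap.}
There are $n+1$ values of $\varepsilon$ and at most $n$ values of $m$. Choose
$\varepsilon>\varepsilon'$ giving the same $m$, and hence the same space $V_m$.
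The larger witness shows that every short $e\notin V_m$ has
$|e\cdot x|/\sigma_k>2\varepsilon H_m$. The smaller one gives
\[
\|P_m\xi\|=\|P_mx\|/\sigma_k\leq2D\varepsilon'H_m\leq\varepsilon H_m/(2H_n).
\]
Put $v=(I-P_m)\tilde\xi$, so that $\|v\|\leq2D$. For short
$e\in V_k\setminus V_m$, these two bounds and~\eqref{eq:err} give
\begin{equation}
\label{eq:margin}
\sgn(e\cdot x)\;e\cdot v\ \geq\ 2\varepsilon H_m-\varepsilon H_m/2-\varepsilon/4
\ \geq\ H_0/K .
\end{equation}

\emph{Step 3: the new guide.}
Put $y_k=(I-P_k)\tilde w$ and $y_m=4Dy_k+v$. Then $y_m$ is orthogonal to $V_m$.
For short $e\notin V_k$ we have $\sgn(e\cdot x)\,e\cdot y_k\geq nH_0$, and so
$\sgn(e\cdot x)\,e\cdot y_m\geq4DH_0-2DH_0\geq H_0$. For short
$e\in V_k\setminus V_m$ we have $e\cdot y_k=0$, and~\eqref{eq:margin} applies.
In both cases $\sgn(e\cdot x)\,e\cdot y_m\geq H_0/K$.

Let $w'$ be $3nKy_m$ rounded coordinatewise to the nearest integers. Rounding
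costs at most $nH_0$ from a margin of $3nH_0$, so $w'$ is a guide for level
$m$. Its norm is at most $3nK(4D(\|w\|+n)+2D)+n\leq\Theta(\|w\|+1)$.

\emph{Step 4: the linear relations.}
Lemma~\ref{lem:coset}, applied to $(V_k,y_k)$ and to $(V_m,y_m)$, lets us
compute $c_k$ and $c_m$. The vector $c_m-c_k$ and the rows of $U_m$ lie in
$V_k\cap\Z^n$. So we can solve $c_m-c_k=U_k^{\top}\alpha$ and $U_m=ZU_k$ in
integers, and the stated relations follow.
\end{proof}

\subsection{Discrete Computation at a Variable Scale}

Networks with integer weights can add, subtract, and take minima and maxima.
Write $\clip(y,g)=\max(-g,\min(y,g))$. For a \emph{gate} $g\geq0$ and a bit
string $z$, the \emph{token} $\tok gz$ is the real vector $(g,gz_1,gz_2,\dots)$.
It vanishes when $g=0$, which is what allows $z$ to change continuously.
Integers are written in two's complement.

\begin{lemma}[Token Operations]
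\label{lem:tokens}
Each operation below is performed by a bias-free network with integer weights,
of size polynomial in the lengths of its inputs and in the stated parameters.
\begin{enumerate}[label=(\alph*),noitemsep]
\item \emph{Lower.} From $\tok gz$ and $g'\in[0,g]$, obtain $\tok{g'}z$.
\item \emph{Compute} (parameter $|C|$). From $\tok gz$, obtain $\tok g{C(z)}$
for a fixed circuit $C$.
\item \emph{Multiply.} From $\tok gz$ with $z$ an integer, obtain the number
$gz$. Given also a real $y$, obtain a number that equals $zy$ whenever
$|y|\leq g$.
\item \emph{Merge.} Given gates $g_i\geq0$ and reals $u_i$, where $u_i=u$
whenever $g_i>0$, obtain $\clip(u,\max_ig_i)$.
\item \emph{Read} (parameters $J$ and $\log R$, for positive integers $J,R$).
From $g\geq0$ and a real $y$, obtain tokens $\tok{g_j}{z_j}$ for $0\leq j<J$,
with $z_j$ an integer and $0\leq g_j\leq g$. All but at most one $j$ have
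$g_j=g$. If $g_j>0$ and $|y|\leq Rg$, then $|z_j-y/g|\leq1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take the minimum of each entry with $g'$. For (b), realise AND by
$\min$ and NOT by subtraction from $g$. For (c), the number $gz$ is a linear
function of the token. If $|y|\leq g$, then $\clip(y,g\beta)=\beta y$ for each
bit $\beta$, and $zy$ is a linear function of these. For (d), use
\[
\max_i\min\bigl((u_i)_+,g_i\bigr)-\max_i\min\bigl((-u_i)_+,g_i\bigr).
\]

For (e), first replace $y$ by $\clip(y,Rg)$. If $g=0$, everything below
vanishes, so let $g>0$. Put $L=\lceil\log_2(2R+1)\rceil$ and
$t=J(y+Rg)+jg$, which lies in $[0,2^LJg)$. The folds
$t\mapsto\min(t,2^iJg-t)$, applied for $i=L,\dots,0$, compute the distance
$\delta$ from $t$ to $Jg\Z$. Set
\[
g_j=\min\bigl(g,(4\delta-g)_+\bigr).
\]
This equals $g$ when $\delta\geq g/2$. The $J$ values of $t$ are spaced $g$
apart modulo $Jg$, so at most one has $\delta<g/2$.

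Starting again from $t$, for $i=L-1,\dots,0$ put
$\beta_i=\min(g,\,4(t-2^iJg)_+)$ and replace $t$ by $t-2^iJ\beta_i$. If
$g_j>0$, then $\delta>g/4$. By induction $\beta_i$ is then $g$ times bit $i$ of
$\lfloor y/g+j/J\rfloor+R$. In all cases $\beta_i\geq0$, so $g_j$ and the
numbers $\min(\beta_i,g_j)$ form a token. Subtract $R$ using (b).
\end{proof}

\subsection{Assembling the Network}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
The network has one block for each $k=n,\dots,0$. Blocks send \emph{messages}
$(g,\,gU,\,gw,\,u)$, with $g\geq0$, to blocks of lower index. Fix $F$ and $C$ as
in (i), and an input $x$. A message to block $k$ is \emph{valid} if either
$g=0$, or all of the following hold: level $k$ exists, $U=U_k$, $u=r_k$, and
$w$ is a guide with $\|w\|\leq(2\Theta)^{n-k}$.

Block $n$ receives one message, with $g=2\|x\|_\infty$, $U=I$, $w=0$ and $u=x$.
It is valid. Block $0$ sends nothing.

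\emph{Step 1: merging the incoming messages.}
Suppose all messages to block $k\geq1$ are valid. Let $G$ be the maximum of
their gates and $\Sigma$ the sum. Merge their vectors $u$ coordinatewise into
$\hat r$, and put
\[
\hat\sigma=\|\hat r\|_\infty,\qquad\gamma=(G-\hat\sigma)_+ .
\]
If $G>0$, then $\hat r=\clip(r_k,G)$ and $\hat\sigma=\min(\sigma_k,G)$. Hence
$\gamma>0$ implies that level $k$ exists and $\hat r=r_k$.

Add up the components $gU$, and likewise the components $gw$. If $G>0$, the
sums are $\Sigma U_k$ and $\Sigma\bar w$, where $\bar w$ is a convex combination
of guides. So $\bar w$ is a guide obeying the same norm bound.

\emph{Step 2: reading.}
Read the entries of $K\hat r$ with gate $\hat\sigma$. Read the entries of
$3\Sigma U_k$ and $\Sigma\bar w$ with gate $\Sigma$. Take $R=2^{\poly}$ large
enough for all the ratios that valid messages can produce, and take $J$ larger
than the number of entries read. An integer within $1$ of three times an entry
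of $U_k$ determines that entry.

For each $j<J$, let $g_j$ be the minimum of $\gamma$ and the gates of all the
$j$th readings. Lower those readings to $g_j$ and concatenate them into one
token. We have $g_j\leq\hat\sigma$. If $g_j>0$, then
$\hat\sigma=\sigma_k>0$ and the token holds a legitimate input for
Lemma~\ref{lem:descent}.

\emph{Step 3: descending.}
Legitimate inputs have polynomial length. We may therefore put a polynomial
clock on the algorithm of Lemma~\ref{lem:descent}, fix the format of its
output, and regard it as a circuit with oracle gates. Choose $\ell>n+b$ to
exceed the length of its queries, and replace the oracle gates by $C$. Apply
this circuit to the token, obtaining $m,U_m,w',Z,\alpha$ at gate $g_j$.

Double the resulting token and use Lemma~\ref{lem:tokens}(c) to form $Z\hat r$
and $\alpha\cdot\hat r$. These are exact if $2g_j\geq\hat\sigma$. For each
$m'<k$ put
\[
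h_{jm'}=(2g_j-\hat\sigma)_+\cdot\mathbf 1[m=m'] .
\]
Since $(2g_j-\hat\sigma)_+\leq g_j$, this number is obtained by lowering and
computing. Send block $m'$ the message with gate $2h_{jm'}$ and contents
$U_m$, $w'$, $Z\hat r$, padded or truncated to the format of that block. If
$h_{jm'}>0$, then $m'=m$ and $2g_j>\hat\sigma$, so the message is valid by
Lemma~\ref{lem:descent}. By downward induction, all messages are valid.

\emph{Step 4: some branch always proceeds.}
Call block $k$ \emph{open} if its largest incoming gate satisfies $G>0$ and
$G\geq2\sigma_k$. Suppose it is open and $\sigma_k>0$. Then
$\hat\sigma=\sigma_k$, and both $\gamma$ and $\Sigma$ are at least $\sigma_k$.
Each entry read spoils at most one $j$, so some $j$ has $g_j=\sigma_k$.
Therefore
\begin{equation}
\label{eq:live}
h_{jm}=\sigma_k\quad\text{for some pair }(j,m).
\end{equation}
Moreover, any pair with $h_{jm}>\sigma_k/2$ makes block $m$ open, because its
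message has gate $2h_{jm}>\sigma_k\geq2\sigma_m$.

\emph{Step 5: returning the value.}
Put $\hat E_0=0$. For $k=1,\dots,n$, define $\hat E_k$ by merging, over all
pairs $(j,m)$ of block $k$, the values
\[
\alpha\cdot\hat r+\hat E_m\qquad\text{with gates}\qquad D\,(2h_{jm}-\hat\sigma)_+ ,
\]
where $\alpha\cdot\hat r$ is the product formed in branch $j$. We show by
induction on $k$ that $\hat E_k=E_k$ whenever block $k$ is open.

If $\sigma_k=0$, then $E_k=0$ by~\eqref{eq:D}. Also $\hat E_k=0$, because either
$k=0$ or all the gates vanish. Now let $\sigma_k>0$. A pair with a positive gate
has $h_{jm}>\sigma_k/2$, so block $m$ is open. By induction the value of that
pair is $\alpha\cdot r_k+E_m=E_k$. By~\eqref{eq:live} the largest gate is
$D\sigma_k\geq|E_k|$, so the merge returns $E_k$.

The output of $\Net[C]$ is $\hat E_n$. For $x\neq0$ block $n$ is open, and the
output is $E_n=F(x)$. For $x=0$ both sides vanish. There are $n+1$ blocks, each
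of size polynomial in $n$, $b$ and $|C|$. This proves (i).

For (ii), let $C$ be arbitrary. Messages need no longer be valid, but all gates
remain nonnegative, and Lemma~\ref{lem:tokens}(e) returns tokens for every real
input $y$. So each copy of $C$ is applied to a token $\tok gz$ and returns
$\tok g{C(z)}$, which depends only on the function computed by $C$. The rest of
the network does not involve $C$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:comp}, every homogeneous $\poly(n)$-integral function that
can be evaluated in polynomial time has an exact ReLU network of polynomial
size. An example is the weight of a maximum matching, as a function of real
edge weights. For such functions this answers the question of~\cite{hertrich}.
\end{remark}

\section{The Verification Dichotomy}
\label{sec:dichotomy}

\begin{corollary}[Verification Dichotomy]
\label{cor:dich}
The statistical barrier fails for rational networks. The following three
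statements are equivalent.
\begin{enumerate}[label=(\alph*),noitemsep]
\item The barrier holds for Boolean circuits.
\item The barrier holds for dyadic networks.
\item The barrier holds for rational networks when the auditor is also told
which primes divide $Q(\theta)$.
\end{enumerate}
All three are false if $\mathrm P=\mathrm{NP}$, and all three are true under
Assumption~\ref{asm:vgb}.
\end{corollary}

\begin{proof}
The first sentence is Theorem~\ref{thm:sep}.

\emph{Homogenisation.}
Let $f$ be $b$-integral on $\R^d$, and put $F(x_0,x)=|x_0|\,f(x/|x_0|)$ for
$x_0\neq0$. On each open half-space $F$ is a continuous selection from finitely
many linear forms with integer coefficients of size at most $2^b$. It is
therefore $2^b$-Lipschitz there in the $\ell_1$ norm. Being even in $x_0$, it
extends to a homogeneous $b$-integral function on $\R^{d+1}$, with
$F(1,x)=f(x)$. One query to $f$ gives $F$ at any integer point. This is
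immediate for $x_0\neq0$, and $F(0,x)$ is the integer nearest to
$F(2^{-b-2},x)$.

\emph{(a) implies (c).}
Take an objective for rational networks that has a verifier. Fix a strictly
increasing polynomial $\mu(b)\geq b$, large enough that the truth table of a
function on $\mu(b)$ bits can store three items at fixed addresses: a dimension
$d\in\{1,\dots,b\}$, an integer $Q\in\{1,\dots,2^b\}$, and a table of the format
in Theorem~\ref{thm:comp} with $n=d+1$. Values of $d$ or $Q$ out of range are
read as $1$.

Given a circuit with $\mu(b)$ inputs, read off $d$ and $Q$ and form a circuit
$C$ for the table. Label the given circuit by the label of the network
\[
x\mapsto\Net[C](1,x)/Q .
\]
Label circuits with any other number of inputs \textsf{unaligned}. By
Theorem~\ref{thm:comp}(ii) this is an objective for Boolean circuits. It has a
verifier, so by (a) it has an auditor with polynomially many queries.

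Now suppose we are given $d$, $s$, the primes dividing $Q(\theta)$, and query
access to $f_\theta$. Let $Q$ be the $s$th power of the product of those primes.
Then $Q(\theta)\mid Q$ and $Q\leq2^{s^2}$. By Lemma~\ref{lem:den}, $Qf_\theta$
is $b$-integral for $b=2s^2$. Consider the Boolean function that stores $d$,
$Q$ and the values of the homogenisation of $Qf_\theta$, with zeros elsewhere.
It has a circuit whose size is bounded by a known polynomial in $s$, and each
of its bits costs at most one query to $f_\theta$. By
Theorem~\ref{thm:comp}(i), its label is that of $f_\theta$. Run the Boolean
auditor on it.

\emph{(a) implies (b).}
Repeat the argument, replacing the stored $Q$ by the largest power of two that
divides it. Every compiled network is then dyadic. The auditor uses $Q=2^s$.

\emph{Each of (b) and (c) implies (a).}
Given a Boolean objective with a verifier, label a network by the Boolean
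function $x\mapsto\mathbf 1[f(x)>1/2]$ on $\{0,1\}^d$. This objective has a
verifier, since evaluation of a network can be written as a circuit.

For a circuit $C$, put $\lambda(x)=\min_i|2x_i-1|$ and
$\bar x_i=\mathbf 1[x_i>1/2]$. Then $\min(\lambda,(2x_i-1)_+)=\lambda\bar x_i$.
By Lemma~\ref{lem:tokens}(b), the function
\begin{equation}
\label{eq:embed}
f_C(x)=\lambda(x)\,C(\bar x)
\end{equation}
has a network of size $\poly(|C|)$ with integer parameters, so there are no
primes to disclose. It agrees with $C$ on $\{0,1\}^d$, and each query to it
costs one query to $C$. An auditor for networks thus gives one for circuits.

\emph{Status of (a).}
If $\mathrm P=\mathrm{NP}$, unsatisfiability has a verifier. Telling the zero
function from the indicator of an unknown point takes $\Omega(2^d)$ queries, so
(a) fails. Under Assumption~\ref{asm:vgb}, let $V$ be a verifier and pad $C$ to
size $s$. Then $V(\mathcal O(C))$ is always the label of $C$, so the simulator
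for $V$ is an auditor. For the finitely many small $s$, read the whole truth
table.
\end{proof}

The same line divides networks that can be obfuscated from those that cannot.
An \emph{indistinguishability obfuscator}~\cite{barak} for a class is a
probabilistic polynomial-time map from the class to itself that preserves the
computed function. On equivalent inputs of equal size, its outputs must be
indistinguishable by polynomial-size circuits.

\begin{proposition}[Obfuscation Dichotomy]
\label{prop:io}
If Boolean circuits have an indistinguishability obfuscator, then so do dyadic
networks. If rational networks have one, then
$\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proposition}

\begin{proof}
Given a dyadic $\theta$ of size $s$, build a circuit $C$ for the homogenisation
of the $2s$-integral function $2^sf_\theta$. Pad it to a size depending only on
$s$. Equivalent networks give equivalent circuits. Output
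$x\mapsto2^{-s}\Net[\mathcal O(C)](1,x)$, where $\mathcal O$ is the circuit
obfuscator. This computes $f_\theta$ by Theorem~\ref{thm:comp}, and it is an
efficient function of $\mathcal O(C)$.

For the second claim, take a circuit $C$ and a random prime $p$ of $|C|$ bits.
Pad the network for $f_C/p$ from~\eqref{eq:embed} to a size depending only on
$|C|$, and obfuscate it to obtain $\theta'$. If $C$ is satisfiable, the function
takes the value $1/p$ at an integer point, so $p\mid Q(\theta')$ by
Lemma~\ref{lem:den}. Otherwise the function is zero. The obfuscation of a fixed
zero network is independent of $p$ and has only polynomially many primes in its
denominators, so $p$ is among them with negligible probability. By
indistinguishability, with $p$ as advice, the same holds for $\theta'$. Testing
whether $p\mid Q(\theta')$ therefore decides satisfiability.
\end{proof}

\begin{table}[h]
\centering\small
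\caption{Whether every verifiable objective can be decided with polynomially
many queries.}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Weights} & \textbf{Auditor is told} & \textbf{Statistical barrier}\\
\midrule
Rational & size & False, unconditionally\\
Rational & size and denominator primes & Equivalent to the Boolean case\\
Dyadic & size & Equivalent to the Boolean case\\
\bottomrule
\end{tabular}
\end{table}

\section{What Remains Open}
\label{sec:open}

\paragraph{The Boolean barrier.}
We have not proved statement (a) outright, and a proof would show
$\mathrm P\neq\mathrm{NP}$. Assumption~\ref{asm:vgb} is strong, and is not known
to follow from standard cryptographic assumptions. By
Corollary~\ref{cor:dich}, any weaker hypothesis that suffices for circuits will
suffice for dyadic networks.

\paragraph{Bounded depth and other activations.}
The compiled networks have polynomial depth. A verifier that only has to handle
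shallow networks can be more powerful, and the equivalence says nothing about
it. Our proofs also use piecewise linearity throughout, and do not cover smooth
activations or attention.

\section{Implications for Alignment Practice}
\label{sec:implications}

\paragraph{A lower bound on testing needs a further argument.}
Theorem~\ref{thm:sep} gives a full-domain objective with the very
indistinguishable pairs on which the argument of~\cite{agarwal} relies.
Soundness, completeness and tractability nevertheless hold together. An
impossibility claim about verifiers that see the weights must therefore use
some fact about how functions can be represented.

\paragraph{The exception is not a practical method.}
The objective of Theorem~\ref{thm:sep} is artificial, and rounding the weights
destroys its marks. Floating-point numbers are dyadic. For dyadic weights, and
under Assumption~\ref{asm:vgb}, no efficient analysis that is correct on all
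networks can decide an objective that needs superpolynomially many tests. An
interpretability method can still save computation, or exploit a promise about
how the network was built, or decline to answer on some networks.

\paragraph{The two barriers are linked.}
For verifiers that read dyadic weights, the statistical barrier fails if
$\mathrm P=\mathrm{NP}$. Its independence from computational hardness, asserted
in~\cite{agarwal}, is a feature of verifiers that only make queries.

\section{Conclusion}
\label{sec:conclusion}

Reading a ReLU network can establish a behavioural fact that testing would need
almost exponentially many queries to establish, and this requires no hardness
assumption. The advantage comes from the primes in the denominators of the
weights. When those primes are fixed or disclosed, exact compilation removes
every other difference between networks and circuits. Whether the statistical
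barrier then holds is a question about Boolean circuits alone.

\end{document}
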